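# Exact asymptotic risk of hierarchical Fourier smoothers in semiparametric regression with an orthogonal design

Claude

*Autonomous unpublished manuscript*

**Summary.** Lenk bounded the mean integrated squared error (MISE) of a Bayesian cosine series estimator with fixed smoothing parameters. This paper integrates those parameters out and finds the leading term of the maximum MISE, constant included. The errors are normal, the design is equally spaced, and the parametric component and error variance are at first known. When the $k$th coefficient is bounded by a multiple of $\exp(-\rho k)$, the hierarchical geometric smoother has maximum MISE asymptotic to $\sigma^2\log^2(n)/(4\rho n)$, so the rate $\log(n)/n$ is lost. The constant is also found for the bound $k^{-\rho}$, $\rho>1$. A modified prior, with separate smoothing parameters and a Dirichlet process component for each block of frequencies, removes the loss. Its posterior mean is asymptotically minimax, with the exact constant, on all these classes at once, and on weighted $l_q$-bodies with $q\ge2$, regularly decreasing axes and smoothness above $1/2$. This minimaxity persists when the parametric component and the variance are unknown, given conjugate priors, a truncation of order $n^{1/2}$ and conditions on the covariates.

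*Keywords*: Adaptive estimation; Dirichlet process; Hyperrectangle; Minimax risk; Smoothing

## 1. Introduction

The subject of this paper is the sampling behaviour of Bayes estimators in the partially linear model

$$y_i=d_i'\beta+g(x_i)+\epsilon_i,\qquad x_i=\frac{2i-1}{2n},\quad i=1,\ldots,n. \tag{1}$$

The $d_i$ are known $p$-vectors and the errors are independent $N(0,\sigma^2)$. The function $g=\sum_{k\ge1}\theta_k\phi_k$ is expanded in the basis $\phi_k(x)=2^{1/2}\cos(\pi kx)$ on $[0,1]$, with $\sum|\theta_k|<\infty$.

Lenk (1999) gave the coefficients independent priors

$$\theta_k\sim N\{0,\tau^2\exp(-\gamma c_k)\}, \tag{2}$$

with $c_k=k$ for his geometric smoother and $c_k=\log(k)$ for his algebraic smoother. For the geometric smoother the second stage is, independently,

$$\tau^2\sim \mathrm{IG}(u_0/2,v_0/2),\qquad \gamma\sim\text{exponential with mean }1/w_0. \tag{3}$$

His theorem 1 concerns functions in the classes

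$$\mathcal G=\{|\theta_k|\le C_0e^{-\rho k}\text{ for all }k\},\qquad \mathcal A=\{|\theta_k|\le C_0k^{-\rho}\text{ for all }k\}, \tag{4}$$

and it holds $\beta,\sigma,\tau$ and $\gamma$ fixed. On $\mathcal G$ it gives an MISE of $O\{\log(n)/n\}$ when $\gamma\le2\rho$. On $\mathcal A$, with $\rho>2$, the best choice of $\gamma$ gives $O(n^{-(2\rho-2)/(2\rho-1)})$. He argued informally that learning the parameters has an effect of smaller order.

This paper proves three results.

- Theorem 1 finds the maximum MISE of the geometric smoother under prior (3), for known $\beta$ and $\sigma$. Learning $\tau$ and $\gamma$ turns out to determine the leading term.
- Theorem 2 shows that a blockwise version of the prior attains the minimax MISE, with its constant, on $\mathcal G$ for every $\rho>0$ and on $\mathcal A$ for every $\rho>1$. On $\mathcal A$ no linear estimator does so, even with $\rho$ and $C_0$ known.
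- Theorem 3 extends this minimaxity to unknown $\beta$ and $\sigma$, under conditions on the covariates and the truncation.

Later work on hierarchical Gaussian priors has concentrated on rates. Knapik *et al.* (2016) put a prior on the exponent of algebraic decay and obtained Sobolev and analytic rates up to slowly varying factors. Van der Vaart and van Zanten (2009) and Hadji and Szabó (2021) treated rapidly decaying spectra with a random length scale, up to logarithmic factors. Rousseau and Szabó (2017) gave general upper and lower bounds that match up to slowly diverging factors. Other priors give rates without logarithms, with unspecified constants (Johannes *et al.*, 2015; Gao and Zhou, 2016; Yano and Komaki, 2016). The use of one random scale per block is due to Gao and Zhou.

Exact constants are classical for non-Bayesian procedures. Efromovich and Pinsker (1984) and Cavalier and Tsybakov (2001) attained the bound of Pinsker (1980) adaptively by blockwise shrinkage. Zhang (2005) attained the non-linear constants of Besov balls by blockwise kernel empirical Bayes estimation, and his work is the closest precedent for theorem 2. Within one block, Datta (1991) and Ignatiadis and Kankanala (2026) showed that nonparametric Bayes rules mimic the best separable rule when the means are bounded. The latter used a Dirichlet process convolved with a normal law, as is done here. Theorem 2 needs more than these results provide, because one prior must serve at every noise level and the standardized means are unbounded.

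Section 2 treats inference given $\beta$ and $\sigma$, and Section 3 removes that conditioning. Section 4 gives examples and Section 5 lists what remains open. The proofs are in the appendices.

## 2. Conditional inference

The series is truncated at $K<n$. With $\phi_0=1$, the vectors $e_k=n^{-1/2}(\phi_k(x_1),\ldots,\phi_k(x_n))'$, $0\le k<n$, are orthonormal. Let $Y$ be the vector of observations and $D$ the matrix with rows $d_i'$. Then

$$X_k=e_k'(Y-D\beta)/\sigma=\mu_k+Z_k,\qquad \mu_k=\frac{1}{\sigma n^{1/2}}\sum_{i=1}^n g(x_i)\phi_k(x_i), \tag{5}$$

where the $Z_k$ are independent $N(0,1)$. An estimator $\hat g=\sum_{k\le K}\hat\theta_k\phi_k$ is identified with $\hat\mu=n^{1/2}\hat\theta/\sigma$, and $\|\hat\mu-\mu\|$ refers to the co-ordinates $1,\ldots,K$. Write $\mathrm{MISE}(\hat g)=E\int_0^1(\hat g-g)^2$. The symbol $\sim$ between sequences means that their ratio tends to 1.

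Two features of the first theorem stand out. The geometric smoother comes within a power of $\log(n)$ of the minimax rate on $\mathcal A$, a class for which it was not designed. On $\mathcal G$, however, it exceeds the minimax risk by the factor $\frac12\log(n)$. The cause is that the marginal likelihood behaves like an order selection criterion with a logarithmic penalty, and it discards coefficients that stand well above the noise.

**Theorem 1.** Assume the following.

(a) The data follow model (1), with $\beta$ and $\sigma$ known.

(b) $n^{1/2}\le K\le n-1$.

(c) $\tilde g$ is the posterior mean under priors (2) and (3) with $c_k=k$, for any fixed positive $u_0$, $v_0$ and $w_0$.

Then, for every $C_0>0$,

$$\sup_{\mathcal G}\mathrm{MISE}(\tilde g)\sim\frac{\sigma^2\log^2(n)}{4\rho n}\qquad(\rho>0),$$

$$\sup_{\mathcal A}\mathrm{MISE}(\tilde g)\sim\frac{2\rho}{2\rho-1}\,C_0^{1/\rho}\left\{\frac{(2\rho-1)\sigma^2\log(n)}{4\rho n}\right\}^{1-1/(2\rho)}\qquad(\rho>1).$$

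The proof is in Appendix A.

The remedy is to let each group of frequencies have its own smoothing parameters. Let $K+1$ be a perfect square. Split $\{1,\ldots,K\}$ into the blocks $\mathcal B_j=\{j^2,\ldots,(j+1)^2-1\}$, of sizes $m_j=2j+1$. The *block prior* is

$$\theta_k=\sigma(\psi_j^{1/2}\xi_k+\psi_j'^{\,1/2}\zeta_k)\qquad\text{for }k\in\mathcal B_j. \tag{6}$$

Its ingredients are independent of one another and across blocks:

- $\psi_j$ and $\psi_j'$ are copies of $\tau^2\exp(-\gamma j^2)$, each with a fresh pair $(\tau^2,\gamma)$ from prior (3);
- the $\xi_k$ are independent $N(0,1)$;
- the $\zeta_k$ are a random sample from $H_j$, a Dirichlet process with base measure $N(0,1)$ (Ferguson, 1973).

The prior is proper, and it depends on $n$ only through the truncation.

For $2\le q\le\infty$, call

$$\Theta=\{\theta:\|(\theta_k/a_k)_{k\ge1}\|_q\le1\}$$

a *regular body* if the $a_k$ are positive and non-increasing, and $k^{s+1/2-1/q}a_k$ is eventually non-increasing for some $s>1/2$. Examples are $\mathcal G$, $\mathcal A$ with $\rho>1$, Sobolev ellipsoids of order above $1/2$, and Gevrey and analytic ellipsoids. Let $\mathrm{MISE}^*(\Theta)$ be the minimax MISE over $\Theta$ among all estimators, including those that use $\beta$, $\sigma$ and $\Theta$.

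**Theorem 2.** Assume that the data follow model (1) with $\beta$ and $\sigma$ known, and that $\hat g$ is the posterior mean under the block prior.

(a) For each $\eta>0$ there is a $C_\eta$, depending only on $\eta,u_0,v_0$ and $w_0$, such that for all $n>K$, all $g$ and all deterministic weights $1\ge w_1\ge\cdots\ge w_K\ge0$,

$$E\|\hat\mu-\mu\|^2\le(1+\eta)\,E\sum_{k=1}^K(w_kX_k-\mu_k)^2+C_\eta. \tag{7}$$

(b) If $n^{1/2}\le K<n$, then for every regular body $\Theta$,

$$\sup_\Theta\mathrm{MISE}(\hat g)\sim\mathrm{MISE}^*(\Theta).$$

The proof is in Appendix B. Lenk's conditional estimator has non-increasing weights for both smoothers. Part (a) therefore compares $\hat g$, at every $g$, with that estimator tuned in the best way for that $g$.

## 3. Posterior inference

Now let $\beta$ and $\sigma$ be unknown, with the conjugate priors

$$\beta\mid\sigma\sim N(b_0,\sigma^2B_0),\qquad\sigma^2\sim\mathrm{IG}(r_0/2,s_0/2).$$

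Let $D_j$ be the matrix with rows $e_k'D$ for $k\in\mathcal B_j$. Let $D_*$ and $\mu_*$ collect $e_k'D$ and $\mu_k$ for the remaining indices, namely $k=0$ and $K<k<n$. Some condition is needed to separate the covariates from $g$. The condition used here is that, for positive constants $c_1$ and $C_1$,

$$D_*'D_*\ge c_1nI,\qquad \sum_j j^{1/2}\|D_j\|\le C_1n^{1/2},\qquad\sum_j j^2\|D_j\|^2\le C_1n. \tag{8}$$

**Theorem 3.** Assume the following.

(a) The data follow model (1), with $p$ fixed, and conditions (8) hold.

(b) $K+1$ is a square and $n^{1/2}\le K\le C_1n^{1/2}$.

(c) $\check g$ is the posterior mean under the block prior and the conjugate priors, and $\hat g$ is the estimator of theorem 2 computed with the true $\beta$ and $\sigma$.

Then there are $C$ and $n_0$, not depending on $g$, such that for $n\ge n_0$

$$E\int_0^1(\check g-\hat g)^2\le C(1+\|\mu_*\|^2)/n. \tag{9}$$

Moreover, $\sup_\Theta\mathrm{MISE}(\check g)\sim\mathrm{MISE}^*(\Theta)$ for every regular body $\Theta$.

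The proof is in Appendix C. The constant $C$ may depend on the true $\beta$ and $\sigma$.

## 4. Examples

Let $R_\infty(t)$ be the minimax risk for one $N(\mu,1)$ observation with $|\mu|\le t$. For $q=\infty$, Appendix B shows that

$$\mathrm{MISE}^*(\Theta)\sim\frac{\sigma^2}{n}\sum_{k<n}R_\infty(n^{1/2}a_k/\sigma).$$

Since $R_\infty(t)\le t^2$ and $R_\infty(t)\to1$ as $t\to\infty$, the block prior gives

$$\sup_{\mathcal G}\mathrm{MISE}(\hat g)\sim\frac{\sigma^2\log(n)}{2\rho n},\qquad \sup_{\mathcal A}\mathrm{MISE}(\hat g)\sim C_0^{1/\rho}\left(\frac{\sigma^2}{n}\right)^{1-1/(2\rho)}\int_0^\infty R_\infty(u^{-\rho})\,du.$$

The second rate is polynomially faster than Lenk's bound, and it requires only $\rho>1$. For the best linear estimator, $R_\infty(t)$ is replaced by the strictly larger $t^2/(1+t^2)$ (Donoho *et al.*, 1990). No Gaussian prior with fixed parameters can therefore match this constant.

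Conditions (8) accommodate covariates of the kind studied by Speckman (1988) and used in Lenk's simulations. Let $d_i$ consist of an intercept and $f(x_i)+\delta_i$, where $f$ is Lipschitz. Let the $\delta_i$ be independent and identically distributed, independent of the errors, with mean 0 and non-singular covariance.

The $e_k$ diagonalize the sum of squared first differences, with eigenvalues $4\sin^2(\pi k/2n)$. Hence $\sum_k k^2\|e_k'f\|^2=O(n)$, which settles the smooth part. The random part contributes $O_p(K)$ and $O_p(K^2)$ to the two sums in conditions (8), and the law of large numbers gives the first condition. Thus conditions (8) hold with probability arbitrarily near 1, for suitable constants and large $n$.

## 5. Discussion

All three theorems use normal errors and the orthogonal design. They concern integrated error, and they do not replace the uniform bias bound in Lenk's theorem. Theorem 1 is a statement about maximum risk, so particular functions may be estimated faster. It leaves open the constants for the hierarchical algebraic smoother and for unknown $\beta$ and $\sigma$.

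Sparse bodies, with $q<2$, are not covered here, although Zhang's (2005) estimator handles their wavelet counterparts. It would also be useful to prove theorem 3 with $K$ close to $n$, and to measure the performance of the block prior at moderate sample sizes.

## Appendix A: Proof of theorem 1

Throughout, $c$ and $C$ are positive constants that do not depend on $n$ or on the member $g$ of the class.

### A.1. Truncation and aliasing

For a regular body put

$$\alpha_k=n^{1/2}a_k/\sigma,\qquad \nu_k=n^{1/2}\theta_k/\sigma,\qquad N_n=\max\{k:\alpha_k\ge k^{1/q}\},$$

with $\nu_0=0$.

**Lemma 1.** $N_n\to\infty$ and $N_n=o(n^{1/2})$. Uniformly on the body, for large $n$,

$$\sum_{k>l}\nu_k^2\le CN_n(N_n/l)^{2s}\quad(l\ge N_n),\qquad \sum_{k=0}^{n-1}(\mu_k-\nu_k)^2=o(1). \tag{10}$$

*Proof.* Positivity of the $a_k$ gives $N_n\to\infty$. The bound $a_k\le Ck^{-s-1/2+1/q}$ gives $N_n\le Cn^{1/(2s+1)}$.

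For $k>N_n$, regularity gives $\alpha_k\le(N_n+1)^{s+1/2}k^{-s-1/2+1/q}$. Hölder's inequality then yields the first bound. In the same way $\sum_{k>l}\theta_k^2\le Cl^{-2s}$. Dyadic summation shows that $\sum k^{2s'}\theta_k^2\le C$ for a fixed $s'\in(1/2,s)$.

On the design, $\phi_{2ln\pm k}=(-1)^l\phi_k$ for $1\le k\le n$, with $\phi_n=0$, and $\phi_{2ln}=(-1)^l2^{1/2}$. The square root of the second sum is therefore at most

$$2^{1/2}\sum_{l\ge1}\Bigl(\sum_{ln\le k<(l+1)n}\nu_k^2\Bigr)^{1/2}\le Cn^{1/2-s'},$$

by the Cauchy–Schwarz inequality. ∎

Consequently, when $K\ge n^{1/2}$, uniformly on the body,

$$\{n\,\mathrm{MISE}(\hat g)/\sigma^2\}^{1/2}=(E\|\hat\mu-\mu\|^2)^{1/2}+o(N_n^{1/2}). \tag{11}$$

### A.2. The posterior of the smoothing parameters

Put $L=\log(n)$. Let $A_n=L$ for $\mathcal G$ and $A_n=\{1-1/(2\rho)\}L$ for $\mathcal A$. Define

$$M=\#\{k:\alpha_k^2\ge A_n/2\},\qquad T_n=\sum_k\min(A_n/2,\alpha_k^2)=MA_n/2+\sum_{k>M}\alpha_k^2.$$

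For $\mathcal G$, $M\sim L/(2\rho)$ and $T_n\sim MA_n/2$. For $\mathcal A$, $M\sim\{2nC_0^2/(\sigma^2A_n)\}^{1/(2\rho)}$ and $T_n\sim\rho MA_n/(2\rho-1)$.

In both cases $\log(n/M)\sim A_n$, $T_n\asymp ML$, $T_n\ge cL^2$ and $N_n=o(T_n)$. By equation (11), the theorem is equivalent to $\sup E\|\tilde\mu-\mu\|^2\sim T_n$.

From now on, unmarked sums run over $1\le k\le K$. Write

$$A=\log(n\tau^2/\sigma^2),\qquad\lambda_k=e^{A-\gamma k},\qquad w_k=\frac{\lambda_k}{1+\lambda_k},$$

$$\Lambda=\sum\log(1+\lambda_k),\qquad B=\sum(1-w_k)\mu_k^2,\qquad k_*=\min(A/\gamma,K).$$

Then $\tilde\mu_k=E(w_k\mid X)X_k$. For $A>0$, comparison of sums with integrals gives

$$\frac{(k_*-1)A}{2}\le\Lambda\le\frac{A^2/2+2}{\gamma},\qquad\sum w_k\le k_*\Bigl(1+\frac1A\Bigr). \tag{12}$$

The lower bound uses $\sum_{k\ge1}(1-k/k_*)_+\ge(k_*-1)/2$, which follows from the trapezoidal rule.

The marginal density of $(X_1,\ldots,X_K)$ given $(\tau,\gamma)$, divided by its true density, is $e^{-\ell/2}$, where

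$$\ell=\Lambda+B+2\sum(1-w_k)\mu_kZ_k-\sum w_kZ_k^2.$$

In particular $E(e^{-\ell/2})=1$ for each $(\tau,\gamma)$.

Fix $0<\eta<1/4$ and set

$$\Xi=\max_{0\le l\le K}\sum_{k\le l}(Z_k^2-2)+\max_{0\le l\le K}\Bigl\{2\Bigl|\sum_{k>l}\mu_kZ_k\Bigr|-\eta\sum_{k>l}\mu_k^2\Bigr\}.$$

Both maxima are non-negative. The maximal inequality for exponential supermartingales gives $P(\Xi>z)\le3e^{-c_\eta z}$.

As in the theory of ordered smoothers (Kneip, 1994), a decreasing sequence in $[0,1]$ is a convex combination of the sequences $1\{k\le l\}$. Hence, simultaneously for all $(\tau,\gamma)$, we have $\sum w_kZ_k^2\le2\sum w_k+\Xi$ and

$$\Lambda+(1-\eta)B-2\sum w_k-\Xi\le\ell\le\Lambda+(1+\eta)B+\Xi. \tag{13}$$

Let $\Pi$ denote prior (3), and consider the region

$$1\le M\tau^2\le2,\qquad(1+\eta)M\le A/\gamma\le(1+2\eta)M.$$

Its prior mass is at least $e^{-C_\eta M}$, and on it $A\sim A_n$. On this region also $\sum_{k\le M}a_k^2e^{\gamma k}\le C_\eta$, for the following reasons.

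- For $\mathcal G$, $\gamma\le2\rho/(1+\eta)+o(1)$.
- For $\mathcal A$, $e^{\gamma k}$ is bounded when $k\le M/L$. The other terms total at most $C(M/L)^{1-2\rho}e^{A/(1+\eta)}$, which tends to 0 because $e^A=M^{2\rho-1+o(1)}$.

Since $(1-w_k)\alpha_k^2\le a_k^2e^{\gamma k}/\tau^2$, lemma 1 gives $B\le\sum_{k>M}\alpha_k^2+o(T_n)$ on the region. By inequality (12), $\Lambda+B\le(1+3\eta)T_n$ there for large $n$. Therefore

$$\int e^{-\ell/2}\,d\Pi\ge\exp[-\{(1+6\eta)T_n+\Xi\}/2]. \tag{14}$$

The set $\mathcal S=\{\tau^2<1/(ML^2)\}$ has prior mass at most $e^{-cML^2}$. By inequality (14) and Fubini's theorem,

$$E\,\Pi(\mathcal S\mid X)\le P(\Xi>T_n)+e^{CT_n-cML^2}. \tag{15}$$

This is smaller than any power of $1/n$. Outside $\mathcal S$ we have $A\ge\{1-o(1)\}A_n$.

### A.3. Upper bound

Outside $\mathcal S$, inequality (12) gives $\sum w_k\le2+C\Lambda/L$. For large $n$, inequality (13) then gives $\ell\ge(1-\eta)B+\Lambda/2-\Xi-4$, and so

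$$\sum(w_kX_k-\mu_k)^2\le(1+\eta)B+(1+\eta^{-1})\Bigl(2\sum w_k+\Xi\Bigr)\le\frac{1+\eta}{1-\eta}\,\ell+C_\eta(1+\Xi).$$

By inequality (14), the posterior probability that $\ell>(1+6\eta)T_n+\Xi+z$ is at most $e^{-z/2}$. Thus $E(\ell_+\mid X)\le(1+6\eta)T_n+\Xi+2$.

On $\mathcal S$ the loss is at most $2\|\mu\|^2+2\|Z\|^2$, whose second moment is $O(n^2)$. By inequality (15) its contribution is $o(1)$. Jensen's inequality now gives, uniformly on the class,

$$E\|\tilde\mu-\mu\|^2\le\frac{(1+\eta)(1+6\eta)}{1-\eta}\,T_n+C_\eta.$$

Divide by $T_n$, let $n\to\infty$ and then let $\eta\to0$.

### A.4. Lower bound

Take $\theta_k=0$ for $k>K$, so that there is no aliasing, and $\mu_k^2=\min\{(1-\eta)A_n/2,\alpha_k^2\}$ for $k\le K$. This function belongs to the class. The likelihood of $(\tau,\gamma)$ is proportional to $e^{-\ell_0/2}$, where $\ell_0=\Lambda-\sum w_kX_k^2$.

From $X_k^2\le(1+\eta/2)\mu_k^2+(1+2/\eta)Z_k^2$ we obtain

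$$\sum w_kX_k^2\le\{(1-\eta/2)A_n/2+C_\eta\}\sum w_k+C_\eta\Xi.$$

By inequality (12), for large $n$,

$$\ell_0\ge\eta^2MA_n/8-C_\eta\Xi\qquad\text{on }\{k_*\ge\eta M\}\setminus\mathcal S.$$

In contrast, $\ell_0\le\Lambda\le C$ on $\{\tau^2\le1,\gamma\ge L\}$, a set of prior mass $cn^{-w_0}$. Since $MA_n/L\to\infty$, the posterior probability of $\mathcal S\cup\{k_*\ge\eta M\}$ tends to 0 in probability.

Off that union, $w_k\le e^{-A}=o(1)$ for all $k\ge2\eta M$. Hence $\max_{k\ge2\eta M}E(w_k\mid X)\to0$ in probability.

On the co-ordinates $2\eta M\le k\le M/\eta$, the sum of the $X_k^2$ is $O_p(T_n)$, so the sum of the $\tilde\mu_k^2$ is $o_p(T_n)$. The sum of the $\mu_k^2$ over these co-ordinates is at least $(1-C\eta)T_n$. Therefore $\|\tilde\mu-\mu\|^2\ge(1-C\eta)T_n-o_p(T_n)$. Take expectations and let $\eta\to0$. ∎

## Appendix B: Proof of theorem 2

The blocks are independent *a posteriori*. Fix block $j$, and write $m=2j+1$ and $\kappa_j=w_0/j^2$. In the units of equation (5), the Bayesian model for the block is

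$$x\mid\vartheta\sim N(\vartheta,I_m),\qquad\vartheta=V^{1/2}\xi+V'^{\,1/2}\zeta,$$

with $V=n\psi_j$ and $V'=n\psi_j'$. Put $\hat\mu(x)=E(\vartheta\mid x)$ and $h(x)=\hat\mu(x)-x$. Let $\varphi$ denote the standard normal density in any dimension. Constants in Section B.1 depend only on $u_0,v_0$ and $w_0$.

### B.1. Two approximate invariances

The prior changes little when $\vartheta$ is dilated, and little when normal noise is added to it. Lemma 2 expresses these two facts as posterior bounds.

Let $\pi$ be the density of $\log V$ and $p_0$ that of $\log(n\tau^2)$. Then

$$\pi(t)=\int_0^\infty\kappa_je^{-\kappa_jy}p_0(t+y)\,dy=\kappa_je^{\kappa_jt}\int_t^\infty e^{-\kappa_jz}p_0(z)\,dz.$$

It follows that

$$-u_0/2\le\pi'/\pi\le\kappa_j,\qquad P(V\le1)\le Cj^2\pi(0). \tag{16}$$

The lower bound on $\pi'/\pi$ comes from the first integral and $p_0'/p_0\ge-u_0/2$. The upper bound comes from the second integral. For the last claim, note that

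$$\pi(0)\ge\kappa_jn^{-\kappa_j}E(\tau^{-2\kappa_j};\tau>1)\ge c\kappa_jn^{-\kappa_j},\qquad P(V\le1)\le E(n\tau^2)^{-\kappa_j}\le Cn^{-\kappa_j}.$$

**Lemma 2.** With $\Delta_j=C\{j\log(2j)\}^{1/2}$, for all $n$ and $x$,

$$-4\kappa_j\le E(\langle\vartheta,x-\vartheta\rangle\mid x)\le2u_0, \tag{17}$$

$$E(\|x-\vartheta\|^2\mid x)\le m+\Delta_j,\qquad E(\|x-\vartheta\|^4\mid x)\le Cj^2. \tag{18}$$

*Proof.* Multiplying $\vartheta$ by $e^y$ shifts $\log V$ and $\log V'$ by $2y$. Differentiate the prior expectation $E\,\varphi(x-e^y\vartheta)$ at $y=0$, once directly and once through the shifted densities. This gives

$$E(\langle\vartheta,x-\vartheta\rangle\mid x)=-2E\{(\pi'/\pi)(\log V)+(\pi'/\pi)(\log V')\mid x\},$$

and inequality (17) follows from (16).

For inequalities (18), condition also on $V'$ and $\zeta$. Put $S=\|x-V'^{\,1/2}\zeta\|^2$ and $W=S/(1+V)$. Given $V$, the vector $x-\vartheta$ is normal, with

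$$E\|x-\vartheta\|^2=\frac{W+mV}{1+V}\le\max(W,m),\qquad E\|x-\vartheta\|^4\le3\max(W,m)^2.$$

There is nothing more to prove if $S\le m$. Otherwise put $U=\log(1+V)$, $U_*=\log(S/m)>0$ and $y=U_*-U=\log(W/m)$. The likelihood of $V$ is proportional to $\exp\{-m(e^y-1-y)/2\}$.

The prior density of $U$ at $u$ is $\pi(\log v)(1+v)/v$, where $v=e^u-1$. By (16), it is at most $C\pi(u)$ for $u\ge\log2$. It is at least $c\pi(u)$ for $u\ge1/m$, where we also use $m^{-\kappa_j}\ge c$. The likelihood is at least $e^{-1}$ on $U_*+1/m\le U\le U_*+2/m$. Its prior integral is therefore at least $c\pi(U_*)/m$.

Let $c_2=u_0/2+1$. By (16), $\pi(u)\le\pi(U_*)e^{u_0(U_*-u)/2}$ for $u\le U_*$. Splitting at $U=\log2$, we find under the prior that

$$E(e^{-c_2y};y>0)\le C\pi(U_*)+Ce^{-c_2U_*}j^2\pi(0)\le Cj^2\pi(U_*).$$

Put $\Psi=m(e^{y_+}-1-y_+)/2$. The last two bounds show that, under the posterior, $E(e^{\Psi-c_2y};y>0)\le Cj^3$. Since $c_2y_+\le\Psi/2+C$, it follows that $E(e^{\Psi/2})\le Cj^3$, and hence $E(\Psi^2)\le C\log^2(2j)$.

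Finally, $(W-m)_+=2\Psi+my_+\le2\Psi+2(m\Psi)^{1/2}$. This proves inequalities (18). ∎

**Lemma 3.** If $X\sim N(\mu,I_m)$, then for all $\mu$ and $0\le w\le1$,

$$E\|\hat\mu-\mu\|^2\le(1-w)^2\|\mu\|^2+w^2m-E\|\hat\mu-wX\|^2+2w\Delta_j+8\kappa_j. \tag{19}$$

*Proof.* The Jacobian of $\hat\mu$ is $\mathrm{var}(\vartheta\mid x)$. By lemma 2, $h$ and its derivatives are bounded, so the identity of Stein (1981) applies:

$$E\langle X-\mu,\hat\mu\rangle=E\,\mathrm{tr}\{\mathrm{var}(\vartheta\mid X)\}.$$

The trace equals both $E(\|\vartheta\|^2\mid X)-\|\hat\mu\|^2$ and $E(\|X-\vartheta\|^2\mid X)-\|h\|^2$. Using each form in turn,

$$E\langle\hat\mu-\mu,\hat\mu\rangle=-E\{E(\langle\vartheta,X-\vartheta\rangle\mid X)\}\le4\kappa_j,$$

$$E\langle\hat\mu-\mu,\hat\mu-X\rangle=E\{E(\|X-\vartheta\|^2\mid X)\}-m\le\Delta_j.$$

Combine these with weights $1-w$ and $w$, and substitute the result in

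$$\|\hat\mu-\mu\|^2=\|wX-\mu\|^2-\|\hat\mu-wX\|^2+2\langle\hat\mu-\mu,\hat\mu-wX\rangle.\qquad∎$$

*Proof of part (a).* Taking $w=\|\mu\|^2/(m+\|\mu\|^2)$ in inequality (19) gives

$$E\|\hat\mu-\mu\|^2\le\Bigl(1+\frac{2\Delta_j}{m}\Bigr)\min_{w}\{(1-w)^2\|\mu\|^2+w^2m\}+8\kappa_j. \tag{20}$$

For $j\ge2$, evaluate the expression in braces at $w=w_{j^2}$. By monotonicity of the weights, it is at most

$$\sum_{k\in\mathcal B_j}(1-w_k)^2\mu_k^2+\frac{m_j}{m_{j-1}}\sum_{k\in\mathcal B_{j-1}}w_k^2.$$

For $j$ above some $j_\eta$ we have $(1+2\Delta_j/m_j)m_j/m_{j-1}\le1+\eta$. Each earlier block has risk at most $m_j+2\Delta_j+8\kappa_j$. Since $\sum\kappa_j<\infty$, summation gives inequality (7). ∎

### B.2. The non-linear gain

For a distribution $G$ let $f_G=\varphi*G$, and let $\mathcal I(G)=\int f_G'^2/f_G$. The Bayes risk of $G$ for one normal mean is $1-\mathcal I(G)$ (Brown, 1971).

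**Lemma 4.** Let $j\to\infty$ along a sequence, with $n$ varying arbitrarily. Suppose that the empirical distributions of vectors $x\in\mathbb R^m$ converge, weakly and in second moment, to the law with density $f_G$. Then $\liminf\|h(x)\|^2/m\ge\mathcal I(G)$.

*Proof.* Given $(V,V',H_j)$, the $\vartheta_k$ are a random sample from a distribution $F$. Its likelihood is $\exp\{m\ell(F)\}$, where $\ell(F)=m^{-1}\sum\log f_F(x_k)$. Put $\ell_*=\int f_G\log f_G$, which is finite and negative.

*Step 1: the likelihood.* We use the compactness argument of Kiefer and Wolfowitz (1956). If $F_j$ converges vaguely to a subprobability $F$, then $f_{F_j}$ and $f'_{F_j}$ converge locally uniformly. Because $\log f_{F_j}\le0$, truncation gives $\limsup\ell(F_j)\le\int f_G\log f_F$. The right-hand side is less than $\ell_*$ unless $F=G$.

If $F=G$, then $\log f_{F_j}(z)\ge-C(1+z^2)$, and uniform integrability gives $\ell(F_j)\to\ell_*$.

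Arguing by subsequences, for each weak neighbourhood $\mathcal U$ of $G$ there are $\delta>0$ and a neighbourhood $\mathcal U'$ such that, for large $j$,

$$\sup_{F\notin\mathcal U}\ell(F)\le\ell_*-3\delta,\qquad\inf_{F\in\mathcal U'}\ell(F)\ge\ell_*-\delta.$$

*Step 2: the posterior.* We have $F\in\mathcal U'$ whenever $(V,V',H_j)$ is close enough to $(0,1,G)$. The Dirichlet process has full weak support, so (16) shows that $\mathcal U'$ has prior mass at least $c\pi(0)^2$. The integrated likelihood is thus at least $c\pi(0)^2e^{m(\ell_*-\delta)}$.

For the integral over $F\notin\mathcal U$, note that $f_F\le1$ and that $\zeta_1$ is marginally $N(0,1)$. Hence

$$E(e^{m\ell(F)}\mid V,V')\le E\{f_F(x_1)\mid V,V'\}\le(1+V+V')^{-1/2}.$$

Choose $b\in(0,1)$ with $(1-b)(\ell_*-3\delta)\le\ell_*-2\delta$. Taking a geometric mean of the two available bounds gives

$$E(e^{m\ell(F)};F\notin\mathcal U)\le e^{m(\ell_*-2\delta)}\{E(1+V)^{-b/4}\}^2.$$

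By (16), $E(1+V)^{-b/4}\le Cj^2\pi(0)$ once $\kappa_j<b/8$. The factors $\pi(0)^2$ cancel, and

$$P(F\notin\mathcal U\mid x)\le Cj^4e^{-m\delta}\to0,$$

whatever the values of $n$.

*Step 3: the posterior mean.* Let $\chi$ be continuous with compact support. We have

$$h_k(x)=E\{(f_F'/f_F)(x_k);F\in\mathcal U\mid x\}+E(\vartheta_k-x_k;F\notin\mathcal U\mid x).$$

By inequality (18) and the Cauchy–Schwarz inequality, the second terms contribute $o(1)$ to $m^{-1}\sum\chi(x_k)h_k(x)$. If $\mathcal U$ is small, $f_F'/f_F$ is uniformly close to $f_G'/f_G$ on the support of $\chi$. Therefore $m^{-1}\sum\chi(x_k)h_k(x)\to\int\chi f_G'$.

Since $h_k^2\ge2\chi(x_k)h_k-\chi(x_k)^2$,

$$\liminf\|h(x)\|^2/m\ge2\int\chi f_G'-\int\chi^2f_G.$$

The supremum of the right-hand side over $\chi$ is $\mathcal I(G)$. ∎

Let $R_q(t)$ be the supremum of $1-\mathcal I(G)$ over distributions whose $L_q$-norm is at most $t$. We use the following published facts (Donoho *et al.*, 1990; Donoho and Johnstone, 1994).

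(i) $R_q$ is continuous and non-decreasing, with $R_q(0)=0$ and limit 1 at infinity.

(ii) For fixed $t$ and $2\le q\le\infty$, the minimax risk for $N(\mu,I_m)$ over $\|\mu\|_q\le m^{1/q}t$ is $m\{R_q(t)+o(1)\}$ as $m\to\infty$. For $q=\infty$ it is exactly $mR_\infty(t)$.

(iii) Minimax risks add over products of compact sets when the observations are independent.

The minimax risk in (ii) is monotone in $t$ and at most $m$. By (i), the convergence in (ii) is therefore uniform in $t$.

**Lemma 5.** For each $q\in[2,\infty]$ there are $\varepsilon_j\to0$ such that, for all $n$ and $\mu\in\mathbb R^m$,

$$E\|\hat\mu-\mu\|^2\le m\{R_q(t)+\varepsilon_j\},\qquad t=m^{-1/q}\|\mu\|_q.$$

*Proof.* For $q=2$, use inequality (20) and $R_2(t)\ge t^2/(1+t^2)$, which follows by taking $G$ normal.

For $q>2$, suppose that the claim fails along a subsequence, on which we may assume that $t\to t_*\in[0,\infty]$. Inequality (19) with $w=1$ gives

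$$E\|\hat\mu-\mu\|^2/m\le1-E\|h(X)\|^2/m+o(1).$$

If $t_*=\infty$, this contradicts the supposition, by (i).

If $t_*<\infty$, pass to a subsequence on which the empirical distribution of $\mu$ converges weakly to some $G$. Its $L_q$-norm is at most $t_*$, and the second moments converge because $q>2$. The empirical distribution of $X$ then satisfies the hypothesis of lemma 4 in probability, and so almost surely along a further subsequence. Fatou's lemma gives

$$\limsup E\|\hat\mu-\mu\|^2/m\le1-\mathcal I(G)\le R_q(t_*),$$

which is again a contradiction. ∎

### B.3. Proof of part (b)

Let $R_n'$ be the minimax risk for $\nu$ over those members of $\Theta$ with $\theta_k=0$ for $k\ge n$. This submodel has no aliasing, and $R_n'\le n\,\mathrm{MISE}^*(\Theta)/\sigma^2$. It contains the cube $[-1,1]^{N_n}$, so $R_n'\ge N_nR_\infty(1)$.

Fix $b>1$ and let $J=\lceil bN_n^{1/2}\rceil$. For large $n$ the first $J$ blocks lie below $K$. For $\theta\in\Theta$ put $t_j=m_j^{-1/q}\|\nu_{\mathcal B_j}\|_q$.

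Apply lemma 5 to the blocks $j\le J$, and inequality (19) with $w=0$ to the others. By (10) and the uniform continuity of $R_q$, uniformly on $\Theta$,

$$E\|\hat\mu-\mu\|^2\le\sum_{j\le J}m_jR_q(t_j)+Cb^{-4s}N_n+o(N_n). \tag{21}$$

Now consider all vectors $\nu'$ with

$$\|\nu'_{\mathcal B_{j-1}}\|_q\le m_{j-1}^{1/q}t_j\qquad(2\le j\le J)$$

and with zeros elsewhere. They belong to the submodel. Indeed, since $\alpha_k$ is non-increasing,

$$\sum_k|\nu_k'/\alpha_k|^q\le\sum_jm_jt_j^q/\alpha_{j^2}^q\le\sum_k|\nu_k/\alpha_k|^q\le1,$$

and the same comparison holds with maxima when $q=\infty$. Facts (ii) and (iii) give

$$R_n'\ge\sum_{j=2}^Jm_{j-1}R_q(t_j)-o(N_n)=\sum_{j\le J}m_jR_q(t_j)-o(N_n).$$

Combine this with (21) and (11), and let $b\to\infty$. The result is

$$\sup_\Theta n\,\mathrm{MISE}(\hat g)/\sigma^2\le\{1+o(1)\}R_n',$$

which proves part (b). It also shows that $n\,\mathrm{MISE}^*(\Theta)/\sigma^2\sim R_n'$. For $q=\infty$, fact (iii) gives $R_n'=\sum_{k<n}R_\infty(\alpha_k)$, as used in Section 4. ∎

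## Appendix C: Proof of theorem 3

Write $\beta^\circ$ and $\sigma^\circ$ for the true values. Define $Y_j$ and $Y_*$ from the $e_k'Y$ in the same way as $D_j$ and $D_*$.

*Step 1: stability of the conditional estimator.* Given $(\beta,\sigma)$, the posterior mean of $n^{1/2}\theta_{\mathcal B_j}$ is

$$\omega_j(\beta,\sigma)=\sigma\hat\mu(x),\qquad x=(Y_j-D_j\beta)/\sigma.$$

By inequality (18), its derivative in $\beta$ has norm at most $Cj\|D_j\|$.

To differentiate in $\sigma$, take $\sigma\vartheta$, $\log(\sigma^2V)$ and $\log(\sigma^2V')$ as the variables of integration. This gives

$$\frac{\partial\omega_j}{\partial\sigma}=\mathrm{cov}\{\vartheta,\ \|x-\vartheta\|^2-2(\pi'/\pi)(\log V)-2(\pi'/\pi)(\log V')\mid x\}.$$

By (16) and (18), its norm is at most $Cj^{3/2}$.

Now use conditions (8), the bound $\sum_jj^3\le CK^2\le Cn$ and Jensen's inequality:

$$\int_0^1(\check g-\hat g)^2\le C\,E\{\|\beta-\beta^\circ\|^2+(\sigma-\sigma^\circ)^2\mid Y\}. \tag{22}$$

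*Step 2: the posterior of $\beta$ and $\sigma$.* Complete the square:

$$s_0+\|Y_*-D_*\beta\|^2+(\beta-b_0)'B_0^{-1}(\beta-b_0)=Q_0+Q_1(\beta),$$

where $Q_1(\beta)=(\beta-\hat\beta)'(D_*'D_*+B_0^{-1})(\beta-\hat\beta)\ge c_1n\|\beta-\hat\beta\|^2$.

Let $p_j$ be the marginal density of $x$ in block $j$. The posterior density of $(\beta,\sigma)$ is proportional to

$$\sigma^{-(n+p+r_0+1)}\exp\Bigl\{-\frac{Q_0+Q_1(\beta)}{2\sigma^2}+\Gamma\Bigr\},\qquad\Gamma=\sum_j\log p_j\Bigl(\frac{Y_j-D_j\beta}{\sigma}\Bigr).$$

We have $\nabla\log p_j=h$ and

$$-\langle x,h\rangle=E(\|x-\vartheta\|^2+\langle\vartheta,x-\vartheta\rangle\mid x).$$

Lemma 2 and conditions (8) therefore give, for all data and parameter values,

$$\|\nabla_\beta\Gamma\|\le Cn^{1/2}/\sigma,\qquad|\sigma\,\partial\Gamma/\partial\sigma|\le CK\le Cn^{1/2}.$$

Integration by parts in $\beta$ yields

$$\frac{E(Q_1\mid\sigma,Y)}{\sigma^2}=p+E\{(\beta-\hat\beta)'\nabla_\beta\Gamma\mid\sigma,Y\}\le p+\frac{C\{E(Q_1\mid\sigma,Y)\}^{1/2}}{\sigma}.$$

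Hence $E(Q_1\mid\sigma,Y)\le C\sigma^2$.

It follows that the derivative of the log-marginal posterior density of $\sigma$, multiplied by $\sigma$, differs from $Q_0/\sigma^2-n$ by at most $Cn^{1/2}$. By monotone likelihood ratios, the posterior law of $Q_0/\sigma^2$ lies stochastically between $\chi^2$-laws with $n-Cn^{1/2}$ and $n+Cn^{1/2}$ degrees of freedom.

Put $\hat\sigma^2=Q_0/n$. For large $n$ we obtain $E\{(\sigma-\hat\sigma)^2\mid Y\}\le C\hat\sigma^2/n$. The right-hand side of (22) is thus at most

$$C\{\hat\sigma^2/n+\|\hat\beta-\beta^\circ\|^2+(\hat\sigma-\sigma^\circ)^2\}. \tag{23}$$

*Step 3: sampling expectations.* Since $Y_*=D_*\beta^\circ+\sigma^\circ(\mu_*+Z_*)$,

$$\hat\beta-\beta^\circ=(D_*'D_*+B_0^{-1})^{-1}\{\sigma^\circ D_*'(\mu_*+Z_*)+B_0^{-1}(b_0-\beta^\circ)\}.$$

The first of conditions (8) gives $E\|\hat\beta-\beta^\circ\|^2\le C(1+\|\mu_*\|^2)/n$.

Let $P$ be the projection onto the columns of $D_*$. Then

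$$\|(I-P)Y_*\|\le Q_0^{1/2}\le\|Y_*-D_*\beta^\circ\|+C,$$

so $Q_0^{1/2}$ differs from $\sigma^\circ\|Z_*\|$ by at most $C(1+\|\mu_*\|+\|PZ_*\|)$. Also $E\|PZ_*\|^2=p$, and

$$E(\|Z_*\|-n^{1/2})^2\le E(\|Z_*\|^2-n)^2/n\le(2n+K^2)/n\le C.$$

Hence $E(\hat\sigma-\sigma^\circ)^2\le C(1+\|\mu_*\|^2)/n$. Taking expectations in expression (23) proves inequality (9).

On a regular body, lemma 1 gives $1+\|\mu_*\|^2=o(N_n)$ uniformly. Section B.3 gives $\mathrm{MISE}^*(\Theta)\ge cN_n/n$. The last claim now follows from theorem 2(b) and the triangle inequality. ∎

## References

Brown, L. D. (1971) Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.*, **42**, 855–903.

Cavalier, L. and Tsybakov, A. B. (2001) Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. *Math. Meth. Statist.*, **10**, 247–282.

Datta, S. (1991) Asymptotic optimality of Bayes compound estimators in compact exponential families. *Ann. Statist.*, **19**, 354–365.

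Donoho, D. L. and Johnstone, I. M. (1994) Minimax risk over $l_p$-balls for $l_q$-error. *Probab. Theory Reltd Flds*, **99**, 277–303.

Donoho, D. L., Liu, R. C. and MacGibbon, B. (1990) Minimax risk over hyperrectangles, and implications. *Ann. Statist.*, **18**, 1416–1437.

Efromovich, S. Y. and Pinsker, M. S. (1984) A learning algorithm for nonparametric filtering. *Autom. Remote Control*, **45**, 1434–1440.

Ferguson, T. S. (1973) A Bayesian analysis of some nonparametric problems. *Ann. Statist.*, **1**, 209–230.

Gao, C. and Zhou, H. H. (2016) Rate exact Bayesian adaptation with modified block priors. *Ann. Statist.*, **44**, 318–345.

Hadji, A. and Szabó, B. (2021) Can we trust Bayesian uncertainty quantification from Gaussian process priors with squared exponential covariance kernel? *SIAM/ASA J. Uncertainty Quantificn*, **9**, 185–230.

Ignatiadis, N. and Kankanala, S. (2026) Compound decisions and empirical Bayes via Bayesian nonparametrics. *Preprint*, arXiv:2602.20115.

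Johannes, J., Simoni, A. and Schenk, R. (2015) Adaptive Bayesian estimation in indirect Gaussian sequence space models. *Preprint*, arXiv:1502.00184.

Kiefer, J. and Wolfowitz, J. (1956) Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.*, **27**, 887–906.

Knapik, B. T., Szabó, B. T., van der Vaart, A. W. and van Zanten, J. H. (2016) Bayes procedures for adaptive inference in inverse problems for the white noise model. *Probab. Theory Reltd Flds*, **164**, 771–813.

Kneip, A. (1994) Ordered linear smoothers. *Ann. Statist.*, **22**, 835–866.

Lenk, P. J. (1999) Bayesian inference for semiparametric regression using a Fourier representation. *J. R. Statist. Soc.* B, **61**, 863–879.

Pinsker, M. S. (1980) Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inform. Transmssn*, **16**, 120–133.

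Rousseau, J. and Szabó, B. (2017) Asymptotic behaviour of the empirical Bayes posteriors associated to maximum marginal likelihood estimator. *Ann. Statist.*, **45**, 833–865.

Speckman, P. (1988) Kernel smoothing in partial linear models. *J. R. Statist. Soc.* B, **50**, 413–436.

Stein, C. M. (1981) Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, **9**, 1135–1151.

van der Vaart, A. W. and van Zanten, J. H. (2009) Adaptive Bayesian estimation using a Gaussian random field with inverse Gamma bandwidth. *Ann. Statist.*, **37**, 2655–2675.

Yano, K. and Komaki, F. (2016) Non-asymptotic Bayesian minimax adaptation. *Preprint*, arXiv:1609.00940.

Zhang, C.-H. (2005) General empirical Bayes wavelet methods and exactly adaptive minimax estimation. *Ann. Statist.*, **33**, 54–100.
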